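# The stepsize threshold of an affine-scaling algorithm for quasiconvex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Ye and Tse's interior ellipsoid algorithm with a fixed stepsize, applied to a continuous, semistrictly quasiconvex objective with a bounded initial level set over a standard-form polyhedron in $n$ variables. Every stepsize at most $(Cn)^{-4n}$, with $C$ an absolute constant, gives convergence to the optimal value. This cannot be improved beyond the constant in the exponent: for large $n$ and every stepsize between $n^{-(1/4-o(1))n}$ and $1$, there is a locally Lipschitz instance on which the iterates converge to a nonoptimal vertex. The same two bounds govern finite termination on $C^\infty$ convex programs with a bounded initial level set and a strictly positive optimal solution.

*Key words:* Affine-scaling methods, interior point methods, quasiconvex programming, lower bounds.

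## 1. Introduction

Some of the first convergence proofs for affine-scaling methods on degenerate problems required extremely short steps. Tseng and Luo [14] treated linear programming with a stepsize of order $2^{-O(L)}$, where $L$ is the input length. Sun [12] carried their analysis over to the interior ellipsoid algorithm of Ye and Tse [16] for convex quadratic programming. In both cases the restriction belongs to the proof and not to the algorithm, since Tsuchiya [15] and Monteiro and Tsuchiya [8] obtained convergence with stepsizes independent of the data and the dimension. Examples of failure are known for long-step variants [5, 7] and for semidefinite programming [10].

Sun closes [12] by asking about more general settings. His later paper [13] treats convex objectives under a condition on their Hessians. Gonzaga and Carlos [4], for a first-order variant, and Monteiro and Wang [9] treat smooth convex objectives under primal nondegeneracy. The interior ellipsoid algorithm, however, depends on the objective only through its level sets, so it applies just as naturally to quasiconvex functions. Is any positive stepsize safe for this whole class? If so, how small must it be?

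We show that a safe stepsize exists and that the threshold is $n^{-\Theta(n)}$. Thus very short steps, which are dispensable for quadratic objectives, are necessary in this setting, even when the feasible set is the nonnegative orthant. The threshold also matters in smooth convex programming. If such a problem has a strictly positive optimal solution, one expects some ellipsoid to meet the optimal set, at which point the algorithm stops. This too is guaranteed only below a threshold of order $n^{-\Theta(n)}$. We know of no earlier bounds for either threshold. Our examples are not quadratic, and they depend on the stepsize.

The closest techniques come from the study of self-contracted curves, which include the steepest descent curves of quasiconvex functions. Their length is bounded in Euclidean space by Manselli and Pucci [6] and Daniilidis et al. [3], and in finite-dimensional normed spaces by Stepanov and Teplitskaya [11]. These results do not apply directly, because our metric changes at every step. The examples exploit the accumulated effect of those changes.

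The problem is

$$\text{(P)}\qquad\text{minimize } f(x)\quad\text{subject to } x\in F\equiv\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},$$

where the equality constraints may be absent. We make three assumptions.

1. The function $f$ is continuous on $F$ and *semistrictly quasiconvex*: if $x,y\in F$ and $f(y)<f(x)$, then $f(x+\lambda(y-x))<f(x)$ for $0<\lambda\le1$.
2. A starting point $x^0\in F$ with $x^0>0$ is given.
3. The set $K\equiv\{x\in F\mid f(x)\le f(x^0)\}$ is bounded.

Assumption 1 holds for continuous convex functions. It makes every local minimizer global, and so excludes plateaus on which a local method could stall for trivial reasons.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\mathbf e_j$ for the $j$th unit vector. Logarithms of vectors are taken componentwise. For a positive $a\in K$, put

$$\rho(a)=\log\frac{\max_{x\in K}\|x\|_\infty}{\min_j\min\{a_j,x^0_j\}}.$$

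**Algorithm 1.1.** Fix $\beta\in(0,1)$. Given $x^k>0$, let $X_k=\operatorname{diag}(x^k)$ and take for $x^{k+1}$ any minimizer of $f$ on

$$E_k=\{x\mid Ax=b,\ \|X_k^{-1}(x-x^k)\|\le\beta\}.$$

Stop if $x^{k+1}$ solves (P), and otherwise repeat.

For any sequence of positive vectors, define

$$u^k=X_k^{-1}(x^{k+1}-x^k),\qquad \ell_k(y)=(u^k)^{\mathrm T}X_k^{-1}(y-x^{k+1}).\tag{1.1}$$

If Algorithm 1.1 produces a nonoptimal point $x^{k+1}$, then

$$\|u^k\|=\beta,\qquad \ell_k(y)\ge0\quad\text{for all } y\in F\text{ with }f(y)\le f(x^{k+1}).\tag{1.2}$$

Indeed, if $f(y)<f(x^{k+1})$, the segment $(x^{k+1},y]$ misses $E_k$ by Assumption 1. Hence $\|u^k+\lambda X_k^{-1}(y-x^{k+1})\|>\beta$ for $0<\lambda\le1$, and both statements follow as $\lambda\to0$. A point with $f(y)=f(x^{k+1})$ is a limit of feasible points of smaller value, so the inequality holds there too.

The next section builds sequences that satisfy (1.2) but advance very slowly, fits objectives to them, and then shows that no such sequence can be much slower.

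## 2. Stepsize analysis of the algorithm

For $n\ge442$ let

$$r=\lfloor(n-406)/4\rfloor,\qquad \gamma_n=r!/2^r=n^{(1/4-o(1))n}.$$

Then $\gamma_n>700$. Under Assumptions 1–3 we prove the following.

(Theorem 1) If $\beta\ge700/\gamma_n$, the algorithm can converge to a nonoptimal vertex. It can also run forever on a smooth convex problem whose optimal set has an interior.

(Theorem 2) For every $\beta$, reaching the value of a positive optimal solution $a$ can take $\gamma_n(1+\rho(a))/(50\beta)$ iterations.

(Theorem 3) If $\beta\le(Cn)^{-4n}$, the value of any positive $a\in K$ is reached within $(Cn)^{4n}(1+\rho(a))/\beta$ iterations.

In the examples $F=\mathbb R^n_+$. Two lemmas prepare the construction. The first fits an objective to a prescribed sequence. Prescribing the geometry and then interpolating a smooth convex function is the approach of Bolte and Pauwels [2]; a direct argument suffices here.

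**Lemma 1.** *Let $x^0,x^1,\dots$ be a finite or infinite sequence of positive vectors and $U$ a nonempty set, all contained in the ball $\|y\|\le R$. Suppose that, for every step $k$, $\|u^k\|=\beta$ and $\ell_k$ has a positive infimum on $U\cup\{x^l\mid l\ge k+2\}$. Then there is a convex $C^\infty$ function $f\ge0$ on $\mathbb R^n$ such that:*

(i) *$f=0$ on $U$, and $f(y)\le f(x^0)$ implies $\|y\|\le R+1$;*

(ii) *for every step $k$, $x^{k+1}$ is the unique minimizer of $f$ on $E_k$, and $0<f(x^{k+1})\le2^{1-k}$.*

**Proof.** Take a convex $C^\infty$ function $\chi$ with $\chi(t)=0$ for $t\le0$, $\chi'(t)>0$ for $t>0$, and $\chi(1)=2$. Let $2\eta_k$ be the infimum in the hypothesis. Let $V_k$ be the closed ball of radius $\eta_k/(2R)$ about $v^k=X_k^{-1}u^k$. For $g^k\in V_k$ and $c_k>0$, put

$$f_k(y)=c_k\chi\big(\eta_k-(g^k)^{\mathrm T}(y-x^{k+1})\big),\qquad \lambda_k=c_k\chi'(\eta_k).$$

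When $\|y\|\le R$, the number $(g^k)^{\mathrm T}(y-x^{k+1})$ differs from $\ell_k(y)$ by at most $\eta_k$. Therefore $f_k$ and its gradient vanish on $U$ and at every $x^l$ with $l\ge k+2$.

Choose $c_0,c_1,\dots$ successively, so small that for every $g^i\in V_i$:

- $f_i$ and its partial derivatives of order at most $i$ are bounded by $2^{-i}$ on the ball $\|y\|\le R+i$;
- $\|\nabla f_i(x^{k+1})\|\le2^{-i}\lambda_k\eta_k/(2R)$ for all $k<i$.

The map

$$(g^k)_k\longmapsto\Big(v^k+\lambda_k^{-1}\sum_{i>k}\nabla f_i(x^{k+1})\Big)_k$$

sends the compact convex set $\prod_kV_k$ into itself. It is continuous in the product topology because each series converges uniformly. By the Schauder–Tychonoff theorem it has a fixed point. Using that point, set

$$f(y)=\chi(\|y\|^2-R^2)+\sum_kf_k(y).$$

This function is convex and $C^\infty$. Since $f(x^0)\le2$, (i) holds. The terms with $i<k$ vanish at $x^{k+1}$ and the $k$th is positive, which gives the bounds in (ii). The fixed point equation gives $\nabla f(x^{k+1})=-\lambda_kv^k$, so

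$$f(y)\ge f(x^{k+1})-\lambda_k\ell_k(y).$$

By the Cauchy–Schwarz inequality, $\ell_k<0$ on $E_k\setminus\{x^{k+1}\}$. This proves (ii). □

The second lemma supplies the factorial. A *lattice path* is a polygonal line in $\mathbb R^d$ that starts at $0$ and whose edges have the form $\sigma\mathbf e_j$, $\sigma=\pm1$. We call it *guarded* if each edge $\sigma\mathbf e_j$, with endpoint $P$, can be given a vector $s\in\{0,\pm1\}^d$ with $s_j=\sigma$ and the following property. For every point $Y$ of the line from $P$ onward, the numbers $w_i=s_i(Y_i-P_i)$ satisfy

$$\min_iw_i\ge0\qquad\text{or}\qquad\max_iw_i+\min_iw_i\ge1.\tag{2.1}$$

In other words, any later retreat in one of the directions selected by $s$ is accompanied by a larger advance in another.

**Lemma 2.** *For each $r\ge0$ there is a guarded path in $\mathbb R^{2r+1}$ with $M$ edges and $\infty$-norm diameter at most $\Delta$, where $\Delta$ is a positive integer and $M/\Delta\ge r!/2^r$.*

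**Proof.** For $r=0$ take a single edge. Let $d=2r+1\ge3$, and let $\Pi$ be a guarded path in $\mathbb R^{d-2}$ with parameters $M,\Delta$. Its negative $-\Pi$ is also guarded.

The new path has stages $i=1,\dots,d-1$. Stage $i$ repeats the following pattern $2d-i$ times:

- a straight piece of $3\Delta$ edges $\mathbf e_i$;
- a translate of $\Pi$ in the coordinates other than $i$ and $i+1$;
- another straight piece of $3\Delta$ edges $\mathbf e_i$;
- a translate of $-\Pi$ in the same coordinates as before.

Put $H_i=6\Delta(2d-i)$. During stage $i$, coordinate $i$ rises from $0$ to $H_i$ and coordinate $i+1$ is zero. A coordinate $j<i$ stays within $\Delta$ of $H_j$, and a coordinate $j>i+1$ stays within $\Delta$ of $0$. The diameter is therefore at most $12d\Delta$. The number of edges is at least

$$2M\sum_{i=1}^{d-1}(2d-i)=3d(d-1)M.$$

So the ratio of the two parameters grows by a factor of at least $(d-1)/4=r/2$.

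Give each edge of stage $i$ the signs $s_i=s_{i+1}=1$. Its other signs are inherited from $\pm\Pi$ if it lies in a translate, and are zero otherwise. We check (2.1) for such an edge.

If $Y$ lies in stage $i+2$ or later, then $w_{i+1}\ge H_{i+1}-\Delta$. Every entry of $w$ is at least $-H_{i+2}-2\Delta=-H_{i+1}+4\Delta$, so (2.1) holds.

If $Y$ lies in stage $i$ or $i+1$, every entry of $w$ is at least $-2\Delta$. When a complete straight piece lies between $P$ and $Y$, we have $\max\{w_i,w_{i+1}\}\ge3\Delta$, and (2.1) holds again. When none does, we have $w_i,w_{i+1}\ge0$. For an edge of a straight piece the other entries are zero. For an edge of a translate, $Y$ lies on that translate or on the straight piece following it, so the other entries satisfy (2.1) by induction. Appending nonnegative entries preserves (2.1). □

**Theorem 1.** *Let $n\ge442$ and $700/\gamma_n\le\beta<1$. Take $F=\mathbb R^n_+$ and $x^0=\mathbf 1$. There are objectives $f$ and $\tilde f$ satisfying Assumptions 1–3 for which Algorithm 1.1 generates the same uniquely determined infinite sequence $x^k\to0$, and:*

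(a) *$f$ is convex and $C^\infty$, and its optimal set contains a nonempty open set of positive vectors;*

(b) *$\tilde f$ is locally Lipschitz and has a unique minimizer $a>0$, with $\tilde f(a)=-1$, whereas $\tilde f(x^k)\to\tilde f(0)=0$.*

**Proof.** Take the path of Lemma 2, with $d=2r+1$, so that $\beta M\ge700\Delta$. Divide the variables into three groups:

- $d$ *path pairs*, whose logarithms will follow the path;
- two *auxiliary pairs*;
- $\kappa=n-2d-4\ge400$ *ballast* variables, which decrease at every step.

An auxiliary pair will shrink by alternating between two directions, a two-step oscillation like those in [5, 7]. The path is long enough for this shrinking to outweigh all the other movements.

Put $\alpha=\beta/4$ and $\mu=2\beta^2/\kappa$, and define $h>0$ by

$$(e^h-1)^2+(1-e^{-h})^2=\beta^2-2\alpha^2-\kappa\mu^2.$$

The right side lies between $3\beta^2/4$ and $\beta^2$. Hence

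$$h\le\min\{\beta,\log2\},\qquad(e^h-1)^2\ge3\beta^2/8.\tag{2.2}$$

Let $N$ be a large odd integer, $\varepsilon=N^{-2}$, and $\Lambda=Nh\Delta$. The symbols $o(1)$ and $O(1)$ refer to $N\to\infty$ with $n$ and $\beta$ fixed, uniformly in the iteration indices.

We set $x_j^{k+1}=x_j^k(1+u_j^k)$ and prescribe the vectors $u^k$ in cycles of three phases. In each cycle one auxiliary pair *leads* and the other *trails*. They exchange roles in the next cycle. Unspecified entries of $u^k$ are zero.

*Phase 1.* Take $u_j=\varepsilon$ on the leading pair and $u_j=-\theta$ on all path and ballast variables, with $\theta>0$ determined by $\|u\|=\beta$. Repeat until the accumulated power of $1-\theta$ first falls below $e^{-3\Lambda}$.

*Phase 2.* Take $u_j=\theta'$ on the leading pair and $u_j=-\theta'$ on the ballast, where $\theta'=\beta/\sqrt{\kappa+2}$. Repeat until the accumulated power of $1+\theta'$ first exceeds $e^{2\Lambda}$.

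*Phase 3.* Spend $N$ steps on each successive edge of the path. For an edge $\sigma\mathbf e_j$ with sign vector $s$, each step acts as follows.

- Path pair $j$ is multiplied by $(e^{\sigma h},e^{-\sigma h})$. Each other path pair $i$ is multiplied by $(e^{s_i\varepsilon},e^{-s_i\varepsilon})$.
- The leading pair has $u=(\varepsilon,\varepsilon)$.
- The trailing pair has $u=(\alpha,-\alpha)$ and $u=(-\alpha,\alpha)$ alternately during the first $N-1$ steps. It rests during the last step.
- Each ballast entry of $u^k$ is $-\mu_k$, with $\mu_k>0$ determined by $\|u^k\|=\beta$.

For large $N$ these steps are well defined. We have $\mu_k=\mu+o(1)$, except at the last step of an edge, where $\mu_k$ is larger. All ballast rates are at most $1/20$ and are bounded away from zero independently of $N$. In particular,

$$\kappa\mu_k(1-\mu_k)\ge15\beta^2/8.\tag{2.3}$$

A cycle has $O(N)$ steps, so the $\varepsilon$-movements change each logarithm by $o(1)$ per cycle. Between any two moments of one Phase 3, the logarithm of a path variable therefore changes by at most $\Lambda+1$.

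**Claim 1.** For large $N$, the numbers $\ell_k(x^l)$ with $l\ge k+2$ have a positive lower bound.

*Proof of Claim 1.* Put $y=x^l$ and write

$$\ell_k(y)=\sum_ju_j^k(1+u_j^k)(q_j-1),\qquad q_j=y_j/x_j^{k+1}.\tag{2.4}$$

We estimate the contribution of each group to this sum. The ballast always contributes at least a positive constant independent of $N$. Whenever the other groups together contribute at least $-o(1)$, nothing more is needed.

Call $y$ *remote* if it comes after the end of Phase 1 of the cycle following that of step $k$. For remote $y$, all path and ballast ratios satisfy

$$q_j\le e^{2(\Lambda+1)-3\Lambda}=o(1).$$

For nonremote $y$, the pair that leads at step $k$ has ratios at least $1$, and its contribution is nonnegative.

*Step $k$ is in Phase 1.* Until the end of the ensuing Phase 2, all contributions are nonnegative. For later nonremote $y$, the path variables contribute at least $-2de^{\Lambda+1}$ and the leading pair at least $2\varepsilon(e^{2\Lambda}-1)$. The sum is positive for large $N$. For remote $y$, the path contribution is nonnegative and the leading pair contributes at least $-2\varepsilon(1+\varepsilon)$.

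*Step $k$ is in Phase 2.* For nonremote $y$, all contributions are nonnegative. For remote $y$, the total is at least $\kappa\theta'(1-\theta')-2\theta'(1+\theta')-o(1)$, which is bounded away from zero.

*Step $k$ is in Phase 3.* Let $\zeta=0$ if this is the last step of an edge, and $\zeta=2\alpha^2=\beta^2/8$ otherwise. Every state of an auxiliary pair is a multiple of $(1,1)$ or of $(1+\alpha,1-\alpha)$. At the two alternating steps, the sum of $u_j^ky_j/x_j^k$ over the trailing pair is a positive multiple of

$$y_1-y_2\qquad\text{or}\qquad\frac{y_2}{1-\alpha}-\frac{y_1}{1+\alpha},\tag{2.5}$$

respectively, where $(y_1,y_2)$ denotes that pair in $y$. Both expressions are nonnegative if $1\le y_1/y_2\le(1+\alpha)/(1-\alpha)$. Thus the trailing pair contributes at least $-\zeta$.

A pair multiplied by $(e^t,e^{-t})$ has $u_1+u_2=-u_1u_2\le(u_1^2+u_2^2)/2$. Consequently

$$\sum_{j\text{ a path variable}}u_j^k(1+u_j^k)\le3\beta^2/2.\tag{2.6}$$

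There are three positions of $y$ to consider.

First, let $y$ belong to the same Phase 3. We show that

$$\text{the path variables contribute at least }\zeta-o(1).\tag{2.7}$$

A pair multiplied by $(e^t,e^{-t})$, with $0<t\le\log2$, and having ratios $(e^\omega,e^{-\omega})$ contributes

$$\varphi_t(\omega)=e^t(e^t-1)(e^\omega-1)+e^{-t}(1-e^{-t})(1-e^{-\omega}).$$

This is increasing in $\omega$. It is at least $t(e^\omega-1)$ for $\omega\ge0$ and at least $-4t(e^{|\omega|}-1)$ for $\omega\le0$.

Each step advances by $1/N$ along the lattice path. Let $Z$ and $Y$ be the points of the path corresponding to $x^{k+1}$ and $y$, and let $\sigma\mathbf e_j$ be the current edge. The path contribution is

$$\varphi_h(\omega_j)+\sum_{i\ne j,\ s_i\ne0}\varphi_\varepsilon(\omega_i),\qquad\omega_i=Nh\,s_i(Y_i-Z_i)+o(1).$$

Suppose that $Y$ is on the current edge, or that the first alternative in (2.1) holds. Then every $\omega_i\ge-o(1)$. Unless the step is the last of its edge, we also have $\omega_j\ge h-o(1)$. Since $\varphi_h(h)\ge3\beta^2/8$ by (2.2), we obtain (2.7).

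Otherwise put $p=-\min_iw_i>0$. As $s_i(Y_i-Z_i)\ge w_i$, every $\omega_i$ is at least $-Nhp-1$, and by (2.1) one of them is at least $Nh(p+1)-1$. The contribution is then at least

$$e^{Nhp}\big(\varepsilon e^{Nh-1}-1-4de\big).$$

This tends to infinity uniformly in $p$, which completes the proof of (2.7). The groups other than the ballast therefore contribute at least $-o(1)$.

Second, let $y$ belong to the next Phase 1. Its path and ballast variables are $\lambda$ times those at the end of the current Phase 3, where $0<\lambda\le1-\theta$. Estimate (2.7) holds at that endpoint, trivially so if the endpoint is $x^{k+1}$. The path contribution is affine in $\lambda$, so (2.3), (2.6) and (2.7) give

$$\ell_k(y)\ge\lambda\zeta-\tfrac32(1-\lambda)\beta^2-\zeta+\tfrac{15}8(1-\lambda)\beta^2-o(1)\ge\tfrac14\theta\beta^2-o(1).$$

Third, let $y$ be remote. The leading pair contributes at least $-o(1)$, and (2.3) and (2.6) give

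$$\ell_k(y)\ge\big(\tfrac{15}8-\tfrac32-\tfrac18\big)\beta^2-o(1).$$

This proves Claim 1. The inequality $\beta M\ge700\Delta$ has not been used so far.

**Claim 2.** For large $N$, $x^k\to0$, and there is a nonempty bounded open set $U$ of positive vectors on which each $\ell_k$ has a positive infimum.

*Proof of Claim 2.* The vectors $u^k$ repeat after two cycles. Over two cycles, each auxiliary pair leads once and trails once. All four auxiliary variables are thus multiplied by the same factor $\pi$, where

$$\log\pi=2\Lambda+\tfrac12M(N-1)\log(1-\alpha^2)+O(1)\le2\Lambda-\beta^2MN/32+O(1).$$

The logarithm of a path variable falls by an amount between $4\Lambda-O(1)$ and $8\Lambda+O(1)$. That of a ballast variable falls by at most $3\Lambda+O(1)$ in each of Phases 1 and 2, and by at most $\beta^2MN/190+O(1)$ in Phase 3. Its fall over two cycles is therefore at most $12\Lambda+\beta^2MN/95+O(1)$. Now

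$$14\Lambda\le14N\beta\Delta\le\beta^2MN/50,\qquad\tfrac1{32}-\tfrac1{95}>\tfrac1{50}.$$

Hence, for large $N$, the two-cycle factor of every path and ballast variable lies in $(\pi,1)$. Fix such an $N$. Then $x^k\to0$.

For $\tau>0$, let $U$ consist of the vectors whose path and ballast entries lie in $(0,1)$ and whose two auxiliary pairs each satisfy $\tau<y_2<y_1<(1+\alpha)\tau$. By (2.5), every $y\in U$ has

$$\ell_k(y)\ge\tau\sum_{j\text{ leading}}\frac{u_j^k}{x_j^k}-\Big(2n+\sum_{j\text{ path or ballast}}\frac1{x_j^k}\Big).$$

The first sum is positive at every step. Over two cycles it is multiplied by $1/\pi$, while the expression in parentheses is multiplied by less. A value of $\tau$ that makes the right side positive during the first two cycles therefore does so for every $k$. This proves Claim 2.

Lemma 1 now provides a function $f$ with property (a). To obtain (b), fix $a\in U$. It is an interior point of the compact convex set $S=\{y\in\mathbb R^n\mid f(y)=0\}$. Define

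$$g(y)=\inf\{t>0\mid y\in a+t(S-a)\},\qquad\tilde f=f+\min\{0,g-1\}.$$

The function $g$ is finite and convex, so $\tilde f$ is locally Lipschitz. We have $\tilde f=g-1\le0$ on $S$ and $\tilde f=f>0$ outside $S$. The unique minimizer is $a$, with value $-1$.

Suppose $\tilde f(y)<\tilde f(x)$. If $x\in S$, then $y\in S$, and Assumption 1 follows from the convexity of $g$. If $x\notin S$, then $f(y)<f(x)$, so on $(x,y]$ we have $\tilde f\le f<f(x)=\tilde f(x)$. Thus Assumption 1 holds, and the initial level set is the same as for $f$.

Finally, $f>0$ on every $E_k$, so $\tilde f=f$ there and the iterates are unchanged. By Lemma 1(ii) and continuity, $\tilde f(x^k)\to0=\tilde f(0)$. □

**Remark.** Since $\tilde f(\lambda a)=-\lambda$ for $0\le\lambda\le1$, the limit has a feasible direction with negative directional derivative. If $f$ is multiplied by a small positive constant before $\tilde f$ is formed, the algorithm closes an arbitrarily small fraction of the initial optimality gap. In particular, the $O(\beta)$ accuracy estimate in [12, Theorem 3] does not extend to this class in terms of the initial gap, unless its constant is allowed to be $n^{\Omega(n)}$.

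Smaller stepsizes do not remove the factorial from the number of iterations.

**Theorem 2.** *For every $n\ge442$ and $\beta\in(0,1)$, there is a convex $C^\infty$ instance of (P) satisfying Assumptions 1–3, with a positive optimal solution $a$, such that no iterate $x^k$ with*

$$k<\frac{\gamma_n(1+\rho(a))}{50\beta}$$

*is optimal.*

**Proof.** Use the preceding construction. If $\beta M\ge700\Delta$, it gives an instance on which the algorithm never stops. Otherwise retain only the first cycle $x^0,\dots,x^T$, for which $T\ge MN$, and put $a=x^T$. By Claim 1, Lemma 1 applies to $x^0,\dots,x^{T-1}$ and $U=\{a\}$, with $R$ the largest norm of these points. It gives an objective for which $a$ is optimal and $x^0,\dots,x^{T-1}$ are nonoptimal iterates.

During this cycle, all logarithms of coordinates have absolute value at most

$$\max\{6\Lambda+\beta^2MN/190,\ \beta^2MN/30\}+O(1)\le24N\beta\Delta+O(1).$$

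By Lemma 1(i), $1+\rho(a)\le50N\beta\Delta$ for large $N$. Therefore $T\ge(M/\Delta)(1+\rho(a))/(50\beta)$. □

Three more lemmas lead to the converse. Return to a general problem (P), let $\beta\le1/10$, and suppose that the iterate $x^T$ is not optimal. Write

$$\xi^k=\log x^k,\qquad\nu(\delta)=\max\{0,\delta_1,\dots,\delta_n\},\qquad D(y,x)=\sum_j\Big(\frac{y_j}{x_j}-1-\log\frac{y_j}{x_j}\Big).$$

The next lemma follows the reciprocals $1/x_j^k$, as do the ergodic arguments in [12, 14]. The function $D$ is the Bregman distance of the logarithmic barrier; such distances are used for continuous trajectories in [1].

**Lemma 3.** *Let $k\le l\le T$, and let $y\in F$ be positive with $f(y)\le f(x^l)$.*

(i) *If $D(y,x^k)\le1/100$, then $D(y,x^l)\le D(y,x^k)$.*

(ii) *If $1\le\Gamma\le1/\beta$, then*

$$\nu(\log y-\xi^l)\le\nu(\log y-\xi^k)+\log(n\Gamma)+3\beta(l-k)/\Gamma.$$

**Proof.** Put $\Phi_i=\sum_jy_j/x_j^i$. For $k\le i<l$, write $u=u^i$ and $t_j=y_j/x_j^i$. By (1.2), $\sum_jt_ju_j\ge\mathbf 1^{\mathrm T}u+\beta^2$. Hence

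$$\Phi_{i+1}-\Phi_i=\sum_jt_j\Big(-u_j+\frac{u_j^2}{1+u_j}\Big)\le-\mathbf 1^{\mathrm T}u+\beta^2\Big(\tfrac{10}9\max_jt_j-1\Big).\tag{2.8}$$

Since $\log(1+u_j)\le u_j-u_j^2/3$, it follows that

$$D(y,x^{i+1})-D(y,x^i)\le\beta^2\Big(\tfrac{10}9\max_jt_j-\tfrac43\Big).$$

If $D(y,x^i)\le1/100$, then $\max_jt_j\le6/5$ and the right side is nonpositive. Induction gives (i).

Inequality (2.8) also gives $\Phi_{i+1}\le(1+2\beta^2)\Phi_i+\sqrt n\,\beta$. With $s=\beta(l-k)$, we obtain $\Phi_l\le e^{2\beta s}(\Phi_k+\sqrt n\,s)$, and therefore

$$e^{\nu(\log y-\xi^l)}\le n(1+s)e^{2\beta s}e^{\nu(\log y-\xi^k)}.$$

Now use $\log(1+s)\le\log\Gamma+s/\Gamma$ and $\beta\le1/\Gamma$. □

In a small cube the geometry is nearly Euclidean, and the argument of [3, 6] can be adapted.

**Lemma 4.** *A cube of side $\varepsilon=1/(10n)$ contains $\xi^k$ for at most $2(9\sqrt n)^n/\beta$ indices $k\le T$.*

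**Proof.** Take such indices $k<l\le m$, and put $\delta=\xi^m-\xi^k$ and $\delta'=\xi^l-\xi^k$. We have $D(x^m,x^k)\le n\varepsilon^2\le1/100$. By Lemma 3(i) and the convexity of $t\mapsto e^t-1-t$,

$$0\ge D(x^m,x^l)-D(x^m,x^k)\ge-\sum_j(e^{\delta_j}-1)\delta'_j.$$

As $|e^{\delta_j}-1-\delta_j|\le\varepsilon|\delta_j|$, this implies

$$\delta^{\mathrm T}\delta'\ge-\varepsilon\|\delta\|\,\|\delta'\|.\tag{2.9}$$

Also, $\ell_k(x^l)\ge0$ gives $\|X_k^{-1}(x^l-x^k)\|\ge\beta$, so $\|\delta'\|\ge\beta/2$.

Fix an index $k$ of the cube other than the last. Consider the unit vectors $\delta'/\|\delta'\|$ for all later indices $l$ of the cube, and let $p$ be the point of least norm in their convex hull. It is a convex combination of at most $n+1$ of them, so (2.9) gives

$$\|p\|^2\ge\frac1{n+1}-\varepsilon\ge\frac1{4n}.$$

By the minimality of $p$, each of these unit vectors has inner product at least $1/(2\sqrt n)$ with $p/\|p\|$.

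The unit sphere has a $1/(4\sqrt n)$-net with at most $(1+8\sqrt n)^n$ points. Assign to $k$ a point $v$ of this net nearest to $p/\|p\|$. Then

$$v^{\mathrm T}(\xi^l-\xi^k)\ge\beta/(8\sqrt n)$$

for every later index $l$ of the cube. Since $v^{\mathrm T}\xi$ varies by at most $\varepsilon\sqrt n$ on the cube, at most $8n\varepsilon/\beta<1/\beta$ indices receive the same $v$. Summing over the net and adding the last index proves the bound. □

It remains to count the cubes visited. Classifying points by the coordinates at which a maximum norm is attained is an idea of Stepanov and Teplitskaya [11]. We need an explicit count that tolerates errors and applies to the one-sided function $\nu$.

**Lemma 5.** *Let $z^1,\dots,z^q$ be distinct points of $\mathbb Z^n$ in a cube of side $R$. Suppose that $t_1\le\dots\le t_q\le t_1+R$ and*

$$\nu(z^m-z^l)\le\nu(z^m-z^k)+t_l-t_k\qquad(k\le l\le m).$$

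*Then $q\le(n+1)!\,2^{n+2}(1+R)$.*

**Proof.** Give every vector an additional coordinate, numbered $0$ and equal to zero. For $0\in J\subseteq\{0,\dots,n\}$, define

$$\nu_J(\delta)=\max_{j\in J}\delta_j,\qquad B_J(k)=\max_{m\ge k}\big[\nu(z^m-z^k)-\nu_J(z^m-z^k)\big]\in[0,R].$$

For a proper subset $J$ and an index $l$, choose $m$ attaining $B_J(l)$ and $j=j(J,l)\notin J$ with $\nu(z^m-z^l)=z_j^m-z_j^l$. This is possible if $B_J(l)>0$. If $B_J(l)=0$, take $m=l$ and any $j\notin J$.

Let $k<l$ and $\delta=z^l-z^k$. Using coordinate $j$ when $\delta_j\ge0$, and the hypothesis otherwise, we get

$$\nu(z^m-z^k)\ge\nu(z^m-z^l)+\max\{\delta_j,0\}-(t_l-t_k).$$

The function $\nu_J$ is subadditive, and $\nu_{J\cup\{j\}}(\delta)\le\nu_J(\delta)+\max\{\delta_j,0\}$. Therefore

$$B_J(k)-B_J(l)\ge\nu_{J\cup\{j\}}(\delta)-2\nu_J(\delta)-(t_l-t_k).\tag{2.10}$$

Associate with $l$ the chain $J_0=\{0\}$, $J_i=J_{i-1}\cup\{j(J_{i-1},l)\}$, $i=1,\dots,n$. This divides the indices into at most $n!$ classes. For the chain of one class, put

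$$\Psi(k)=\sum_{i=1}^n2^{n-i}B_{J_{i-1}}(k)\in[0,2^nR].$$

If $k<l$ belong to this class, the corresponding weighted sum of (2.10) telescopes to give

$$\nu(z^l-z^k)\le\Psi(k)-\Psi(l)+2^n(t_l-t_k).$$

Thus the values $\nu(\delta)$ for the differences of consecutive members of the class sum to at most $2^{n+1}R$. Every nonzero $\delta\in\mathbb Z^n$ satisfies $1\le(n+1)\nu(\delta)-\mathbf 1^{\mathrm T}\delta$. Summing this inequality shows that the class has at most $1+(n+1)2^{n+1}R+nR$ members, and the lemma follows. □

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that Assumptions 1–3 hold and $\beta\le1/\Gamma$, where $\Gamma=(Cn)^{4n}$. Then, for every positive $a\in K$, Algorithm 1.1 produces an iterate with*

$$f(x^k)\le f(a),\qquad k\le\Gamma(1+\rho(a))/\beta.$$

*Consequently, the algorithm either stops at an optimal solution or has $f(x^k)\to\min_Ff$. It stops whenever (P) has a positive optimal solution.*

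**Proof.** Suppose that $f(x^T)>f(a)$, and write $\rho=\rho(a)$. Apply Lemma 3(ii) with $y=a$ and $k=0$ to bound the coordinates below, and use $x^l\in K$ to bound them above. This shows that $\xi^0,\dots,\xi^T$ lie in a cube of side

$$R=2\rho+\log(n\Gamma)+3\beta T/\Gamma.$$

Let $\varepsilon=1/(10n)$ and $H=\lceil2\log(n\Gamma)\rceil+2$. Partition $\mathbb R^n$ into grid cubes of side $\varepsilon$, and select one index $k\le T$ from each cube visited. For each selected index write

$$\lfloor\xi^k/\varepsilon\rfloor=c^k+10nHz^k,\qquad c^k\in\{0,\dots,10nH-1\}^n,\quad z^k\in\mathbb Z^n.$$

Consider the selected indices with a given residue $c^k$. Their points $z^k$ are distinct, and

$$\|\xi^l-\xi^k-H(z^l-z^k)\|_\infty\le\varepsilon.$$

In particular, these points lie in a cube of side $R$. For three such indices $k\le l\le m$, Lemma 3(ii) with $y=x^m$ gives

$$H\big[\nu(z^m-z^l)-\nu(z^m-z^k)\big]\le2\varepsilon+\log(n\Gamma)+\frac{3\beta(l-k)}\Gamma\le\frac H2+\frac{3\beta(l-k)}\Gamma.$$

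The bracket is an integer $I$. If $I\ge1$, then $I\le HI-H/2$ because $H\ge2$. Thus $I\le3\beta(l-k)/\Gamma$ in every case, and Lemma 5 applies with $t_k=3\beta k/\Gamma$.

There are $(10nH)^n$ residues. Lemmas 4 and 5 together give

$$\beta T\le2(9\sqrt n)^n(10nH)^n(n+1)!\,2^{n+2}(1+R).$$

Moreover, $1+R\le2H(1+\rho+\beta T/\Gamma)$, and $H=O(n\log(Cn))$ uniformly for $C\ge3$. Hence there is an absolute constant $C_1$, independent of $C$, such that

$$\beta T\le\big(C_1n^{7/2}\log^2(Cn)\big)^n\,(1+\rho+\beta T/\Gamma).$$

Choose $C$ so large that the first factor is at most $\Gamma/4$ for all $n\ge1$. Then $\beta T\le\Gamma(1+\rho)/3$, which proves the iteration bound.

For the consequences, let $x^*$ be optimal and suppose that $x^0$ is not. The points $a=(1-\lambda)x^*+\lambda x^0$, $0<\lambda<1$, are positive and belong to $K$. Their values tend to $f(x^*)$ as $\lambda\to0$, and $f(x^k)$ is nonincreasing. If $x^*$ is itself positive, take $a=x^*$. □

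## 3. Conclusions and further remarks

Let $\beta^*(n)$ be the supremum of the numbers $\bar\beta<1$ such that every stepsize $\beta\le\bar\beta$ gives convergence to the optimal value on all $n$-variable problems satisfying Assumptions 1–3. Theorems 1 and 3 show that

$$n^{-(4+o(1))n}\le\beta^*(n)\le n^{-(1/4-o(1))n}.$$

The same bounds hold if success means finite termination on $C^\infty$ convex problems that satisfy these assumptions and have a positive optimal solution. By Theorem 2, the factor $n^{O(n)}$ in the iteration bound of Theorem 3 is also necessary, up to the constant in its exponent. The examples have no degenerate constraints, and one may add an equality constraint by introducing an extra variable fixed at $1$.

The two parts of Theorem 1 describe different failures. For the convex objective, the limit is optimal, but the algorithm never reaches the interior optimal solutions. For the quasiconvex objective, the limit is not optimal, and the objective is not differentiable there. Neither part conflicts with the convergence theorems for quadratic or smooth convex programs cited in the introduction.

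We have not determined the constant in the exponent of $\beta^*(n)$. It would also be interesting to know whether a comparable lower bound holds for semialgebraic objectives, since the functions in Theorem 1 are built from infinite series.
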